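# Sharp Asymptotics for Quickest Detection with Discretely Controlled Observations

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the Wiener disorder problem for an agent who may look at the process only $n$ times, at instants chosen adaptively. Bayraktar and Kravitz proved that the value $v_n$ converges to the value $v$ under continuous observation, but obtained no rate. We prove that
$$v_n=v+\frac{U}{n^2}+\frac{\kappa\,U\log n}{n^3}+O(n^{-3})$$
uniformly in the prior odds. Here $U$ is the unique positive solution of a semilinear ordinary differential equation, and $\kappa$ is given by explicit integrals of $U$. An explicit rule is optimal up to $O(n^{-3})$. In contrast, the best fixed schedule of $n$ observations has excess risk of exact order $1/n$. When observation rights arrive at Poisson rate $\mu$, the excess risk has exact order $\mu^{-2}$.

## 1. INTRODUCTION

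Quickest detection asks for an alarm to be raised soon after the law of an observed process has changed, and rarely before. Its Bayesian theory goes back to Shiryaev (1963).

In the continuous time model, the observed process $X$ is a Brownian motion which acquires a drift $\alpha$ at an independent, hidden time $\Theta$. This time equals zero with probability $p$ and is otherwise exponential with rate $\lambda$. The risk of an alarm time $\tau$ is the probability that $\tau<\Theta$, plus $c$ times the expected value of $(\tau-\Theta)^+$. If the whole path is visible, it is optimal to stop when the posterior odds reach a threshold.

Many authors have restricted access to the path. Assaf (1988) lets the agent control a continuous sampling rate, and Dalang and Shiryaev (2015) charge for the time spent observing. Dayanik (2010) solves the problem when $X$ is seen at prescribed discrete times, and Bayraktar et al. (2022) attach a fee to each discrete observation. Geng et al. (2014) study limited sampling rights in discrete time.

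Our starting point is Bayraktar and Kravitz (2015), cited below as BK. Their agent holds $n$ observation rights and spends them adaptively. They characterize the value $v_n$ by a recursion, construct optimal strategies, and show by extended weak convergence that $v_n$ tends to Shiryaev's value. They anticipate an error $O(n^{-1/2})$ for a grid of mesh $1/n$, and they report slow numerical convergence of $v_n$ itself. We know of no rate proved for $v_n$ since then.

We determine the rate, its constant and the next term (Theorem 3.1). The rate is $n^{-2}$, whereas fixed schedules achieve only $n^{-1}$ (Proposition 3.1). We also find the exact order in the second model of BK, in which rights arrive at random (Proposition 4.1). The lower bounds hold for all admissible strategies, and the budgets hold almost surely, not merely on average.

Two effects cause the excess risk, and each has been studied in other settings.

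The first is overshoot of the threshold. Dupuis and Wang (2005) show that stopping a diffusion only on a grid of mesh $h$ costs order $h$. We suppress overshoot by shortening the steps near the threshold, an idea familiar from exit time simulation (Muller, 1956; Hoel and Ragunathan, 2022).

The second is that the posterior depends on the unseen path between observations. To leading order it does so through the area under a Brownian bridge, which has variance $h^3/12$. The same quantity governs optimal strong approximation of stochastic differential equations (Clark and Cameron, 1980; Müller-Gronbach, 2004), where it leads to a cube root allocation of sampling points. There the horizon is fixed, and points may be added in the past. Here a budget must be spent forward in time, over a horizon that is not known in advance. This is what produces a nonlinear equation for the constant. We justify the expansion by comparison with sub- and supersolutions, as is usual for monotone schemes (Barles and Souganidis, 1991).

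Section 2 sets up the problem and measures the loss from one gap between observations. Section 3 states the expansion and the comparison with fixed schedules. Section 4 treats stochastic arrivals. The proofs for these sections are in Sections 5, 6 and 7, and Section 8 is an appendix on the two differential equations that we use.

## 2. THE LUMP SUM $n$-OBSERVATION PROBLEM: SETUP, THE LOSS FROM ONE STEP

Fix $\lambda,c>0$. By symmetry we may take $\alpha>0$. As in BK, we work under a reference measure $P$ for which $X$ is a standard Brownian motion. Under continuous observation the odds process starts from $\phi=p/(1-p)$ and solves $d\Phi_t=\lambda(1+\Phi_t)dt+\alpha\Phi_t\,dX_t$. Thus
$$
\Phi_h=\phi\,\xi_{h,h}+\lambda\int_0^h\xi_{h,u}\,du,\qquad \xi_{h,u}\triangleq e^{\alpha(X_h-X_{h-u})+(\lambda-\alpha^2/2)u}. \tag{2.1}
$$
For an almost surely finite stopping time $\tau$, set
$$
\mathcal C(\tau)\triangleq E^\phi\int_0^\tau e^{-\lambda t}\Big(\Phi_t-\frac\lambda c\Big)dt .
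$$

An *$n$-observation strategy* $\Psi$ consists of times $\psi_1\le\dots\le\psi_n$, each a measurable function of the earlier times and of the values of $X$ at those times. Let $\mathcal F^\Psi_t$ be generated by the observations made up to time $t$. The agent's odds are $\Phi^\Psi_t=E[\Phi_t\mid\mathcal F_t^\Psi]$, so $\Phi^\Psi$ may replace $\Phi$ in $\mathcal C(\tau)$ when $\tau$ is an $(\mathcal F^\Psi_t)$-stopping time. Let $v_n(\phi)$ be the infimum of $\mathcal C(\tau)$ over all such $\Psi$ and $\tau$. The minimal Bayes risk is then $1-p+(1-p)c\,v_n(\phi)$.

After a single observation at time $h$, the odds are $Y_h\triangleq E[\Phi_h\mid X_h]=j(h,\phi,X_h/\sqrt h)$, where
$$
j(h,\phi,z)=\phi\, e^{\alpha z\sqrt h+(\lambda-\alpha^2/2)h}+\lambda\int_0^h e^{\lambda u+\alpha zu/\sqrt h-\alpha^2u^2/(2h)}du .
$$
Define
$$
Q_hf(\phi)\triangleq e^{-\lambda h}E^\phi f(Y_h),\qquad Jf(h,\phi)\triangleq\mathcal C(h)+Q_hf(\phi).
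$$
Apart from this formulation, the only result of BK that we use is their Proposition 2.3: with $v_{-1}\triangleq0$,
$$
v_n(\phi)=\min\Big\{0,\ \inf_{h>0}Jv_{n-1}(h,\phi)\Big\},\qquad n\ge0. \tag{2.2}
$$

We next put Shiryaev's solution in a convenient form. Let $\Lambda\triangleq2\lambda/\alpha^2$ and
$$
\mathcal Af\triangleq\tfrac12\alpha^2\phi^2f''+\lambda(1+\phi)f'-\lambda f,\qquad
\rho(\phi)\triangleq\phi^\Lambda e^{-\Lambda/\phi},\qquad \nu(d\phi)\triangleq\frac{2\rho(\phi)}{\alpha^2\phi^2}d\phi,
$$
$$
k(\phi)\triangleq\frac2{\alpha^2}\int_0^\infty(1+u\phi)^{-\Lambda-2}e^{-\Lambda u}du .
$$
The function $k$ is positive and decreasing on $[0,\infty)$, and all its derivatives are bounded. Since $(1+\phi)k(\phi)$ is bounded away from zero, there is a unique $b>0$ with $\int_0^b(1+y)k(y)dy=1/c$. Throughout, we write
$$
\delta=\delta(\phi)\triangleq(b-\phi)^+,\qquad q(\phi)\triangleq(\phi-\lambda/c)1_{\{\phi>b\}},\qquad \tau_b\triangleq\inf\{t:\Phi_t\ge b\}.
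$$

**Lemma 2.1.** *We have $b>\lambda/c$, and the value under continuous observation is*
$$
v(\phi)=-\int_0^b(y-\phi)^+k(y)\,dy .
$$
*In particular, $v$ is concave and $\frac12k(b)\delta^2\le|v|\le\frac12k(0)\delta^2$. For every finite stopping time $\tau$,*
$$
\mathcal C(\tau)-v(\phi)=E^\phi\Big[e^{-\lambda\tau}|v(\Phi_\tau)|+\int_0^\tau e^{-\lambda t}q(\Phi_t)dt\Big]. \tag{2.3}
$$

*Proof.* See Section 5. ∎

By (2.3), the loss from a gap of length $h$ is
$$
\ell(h,\phi)\triangleq Jv(h,\phi)-v(\phi)=e^{-\lambda h}E^\phi[v(Y_h)-v(\Phi_h)]+E^\phi\int_0^he^{-\lambda t}q(\Phi_t)dt. \tag{2.4}
$$
The two terms are nonnegative. They measure lost information and overshoot, respectively. By (2.2), the excess $\Delta_n\triangleq v_n-v\ge0$ satisfies
$$
\Delta_{-1}=|v|,\qquad\Delta_n=\min\Big\{|v|,\ \inf_{h>0}\big[\ell(h,\cdot)+Q_h\Delta_{n-1}\big]\Big\}. \tag{2.5}
$$

Below, $C$ and the constants in $O(\cdot)$ depend only on $\alpha,\lambda,c$ and on quantities that have been fixed. Set
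$$
g\triangleq\frac{\lambda^2\alpha^2}{24}\,k,\qquad g_1\triangleq-\alpha^2\phi g'-\Big(\lambda+\frac{2\alpha^2}3\Big)g .
$$

**Proposition 2.1.** *The following hold uniformly over $0\le\phi<b$ and $h>0$.*

*(a) $\ell(h,\phi)\ge C^{-1}(h\wedge1)^3$.*

*(b) $\ell(h,\phi)\le C\big(h^3+hP^\phi(Y_h\ge b)\big)$.*

*(c) For each fixed $r\ge1$, if $h\le\delta^2\wedge1$, then*
$$\ell(h,\phi)=g(\phi)h^3+g_1(\phi)h^4+O\big(h^{9/2}+(h/\delta^2)^r\big).$$

*Proof.* See Section 5. ∎

## 3. THE RATE OF CONVERGENCE TO THE CONTINUOUS OBSERVATION PROBLEM

### 3.1. The Expansion and an Explicit Rule

For motivation, put $\Delta_n=U/n^2$ and $h=t/n$ in (2.5). The terms of order $n^{-3}$ give $\inf_{t>0}\{gt^3+t\mathcal AU+2U\}=0$. This suggests the equation
$$
\mathcal AU+3g^{1/3}U^{2/3}=0\ \text{ on }(0,b),\qquad U(b)=0. \tag{3.1}
$$

**Lemma 3.1.** *Equation (3.1) has exactly one solution $U\in C[0,b]\cap C^2(0,b)$ which is positive on $[0,b)$. It belongs to $C^1[0,b]\cap C^\infty[0,b)$, and $U'(b)<0$.*

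*Proof.* See Section 8. ∎

Extend $U$ by zero to $[b,\infty)$, and define
$$
s\triangleq(U/g)^{1/3},\qquad
\kappa\triangleq1-\frac{\int_0^b\big(3\alpha^2+4\lambda+4\alpha^2\phi k'/k\big)U^2\,d\nu}{6\int_0^b(U^2/s)\,d\nu}. \tag{3.2}
$$

**Definition 3.1.** The *explicit rule* acts as follows at time zero and after each observation. Suppose that the current odds are $\phi$ and that $m$ rights remain.

1. If $m=0$ or $\delta\le m^{-1.55}$, raise the alarm.
2. If $m^{-1.55}<\delta<m^{-0.48}$, observe again after time $\delta^2m^{-0.2}$.
3. Otherwise, observe again after time $s(\phi)/m$.

Let $\widehat v_n(\phi)$ be its cost when it starts with $n$ rights. The decimal exponents are one convenient choice and have no special meaning.

**Theorem 3.1.** *For all $\alpha,\lambda,c>0$ there is a constant $C$ such that, for all $n\ge1$ and $\phi\ge0$,*
$$
\left|v_n(\phi)-v(\phi)-\frac{U(\phi)}{n^2}-\frac{\kappa\,U(\phi)\log n}{n^3}\right|\le\frac C{n^3},
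\qquad 0\le\widehat v_n(\phi)-v_n(\phi)\le\frac C{n^3}.
$$

*Proof.* See Section 6. ∎

In particular, $n^2$ times the excess Bayes risk tends to $c(1-p)U(p/(1-p))$. This limit is positive exactly when the prior odds are below $b$.

**Remark 3.1.** The logarithmic term cannot be dropped in general. As $c\to\infty$ we have $b\to0$, while $k$ does not change. By (8.3) below, $\|s\|_\infty=O(b)$, and (3.2) then gives $\kappa\to1$.

**Remark 3.2.** Table 1 of BK takes $\lambda=0.1$, $c=0.01$ and $\alpha=1$, and compares $v_n(0)$ with the benchmark $v(0)=-98.237$. That benchmark is too low. Equation (5.1) below and $k'\le0$ give $k(y)\ge(0.1+1.1y)^{-1}$. Since $b>10$,
$$
v(0)=-100+\int_0^bk(y)dy\ge-100+\frac{\log 111}{1.1}>-95.8 .
$$
So the gaps in that table have a positive limit, which makes the convergence look slower than it is.

### 3.2. Comparison to Fixed Observation Schedules

Let $v_n^{\rm fix}(\phi)$ be the infimum of $\mathcal C(\tau)$ when the $n$ observation times must be deterministic. The schedule may be nonuniform and may depend on $\phi$. As in Dayanik (2010), the alarm may be raised between observations.

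**Proposition 3.1.** *Fix $\phi<b$. For all large $n$,*
$$
C^{-1}n^{-1}\le v_n^{\rm fix}(\phi)-v(\phi)\le Cn^{-1}.
$$

*Proof.* See Section 6. ∎

Thus it takes order $n^2$ scheduled observations to match $n$ adaptive ones.

## 4. THE STOCHASTIC ARRIVAL RATE PROBLEM: FAST ARRIVALS

Now let rights arrive at the jump times $\eta_1<\eta_2<\cdots$ of an independent, observable Poisson process $N$ of rate $\mu$. Following Definitions 4.1 and 4.2 of BK, we require that $\psi_i\ge\eta_i$, and that $\psi_i$ be a function of the earlier observations and of $\eta_1,\dots,\eta_i$. The alarm is a stopping time of the observations together with $N$. Let $\mathbf V^\mu_\infty(\phi)$ be the infimum of the cost.

**Proposition 4.1.** *Fix $\phi<b$. For all $\mu\ge1$,*
$$
C^{-1}\mu^{-2}\le\mathbf V_\infty^\mu(\phi)-v(\phi)\le C\mu^{-2}.
$$
*The lower bound holds even if the whole path of $N$ is revealed at time zero.*

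*Proof.* See Section 7. ∎

This confirms the prediction in Remark 4.2 of BK that the rates in $\mu$ and in $n$ agree. We do not identify limiting constants in Propositions 3.1 and 4.1.

## 5. PROOFS FROM SECTION 2

*Proof of Lemma 2.1.* The substitution $y=\phi/(1+u\phi)$ gives $\frac12\alpha^2\phi^2k\rho=\int_0^\phi\rho(y)dy$. Hence
$$
\big(\tfrac12\alpha^2\phi^2k\big)'+\lambda(1+\phi)k=1,\qquad \mathcal Ak=-2\alpha^2\phi k'-(\alpha^2+2\lambda)k, \tag{5.1}
$$
where the second identity is the derivative of the first.

Let $v$ be given by the stated formula. On $[0,b)$ we have $v''=-k$, so $(\mathcal Av)'=-1$ by (5.1). The choice of $b$ gives $\mathcal Av(0)=\lambda/c$. Therefore $\mathcal Av+\phi-\lambda/c=q$ for $\phi\ne b$. Letting $\phi\uparrow b$ gives $b-\lambda/c=\frac12\alpha^2b^2k(b)>0$.

The function $v$ is $C^1$ and piecewise $C^2$, and $\phi v'$ is bounded. Itô's formula and optional stopping yield (2.3). The right side of (2.3) is nonnegative and vanishes for $\tau=\tau_b$. Finally, $E^\phi\tau_b\le b/\lambda$, because the drift of $\Phi$ is at least $\lambda$. ∎

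We record some moment bounds. Let $D_h\triangleq\Phi_h-Y_h$. It does not depend on $\phi$, and $E[D_h\mid X_h]=0$. Let $\beta_u\triangleq X_h-X_{h-u}-uX_h/h$, which is a Brownian bridge on $[0,h]$ independent of $X_h$.

For $h\le1$ we have $\xi_{h,u}=1+\alpha(X_h-X_{h-u})+O(h)$ in every $L^r$. By (2.1) and the Burkholder–Davis–Gundy inequality, the following hold in every $L^r$, uniformly over $\phi\le b$ and $h\le1$:
$$
\sup_{t\le h}|\Phi_t-\phi-\alpha\phi X_t|=O(h),\qquad D_h=\lambda\alpha\int_0^h\beta_u\,du+O(h^2)=O(h^{3/2}). \tag{5.2}
$$
Markov's inequality and Taylor's formula around $Y_h$ then give
$$
P^\phi\Big(\sup_{t\le h}|\Phi_t-\phi|\vee|Y_h-\phi|\ge x\Big)\le C_r(h/x^2)^r, \tag{5.3}
$$
$$
|E^\phi f(Y_h)-E^\phi f(\Phi_h)|\le C\|f''\|_\infty h^3\quad\text{if $f'$ is Lipschitz}. \tag{5.4}
$$

*Proof of Proposition 2.1.* **(a)** We first show that $\ell$ is nondecreasing in $h$. For $h<h'$, let $\Phi'$ solve the equation of $\Phi$ on $[h,h']$, starting from $Y_h$. By linearity, $\Phi'_t=E[\Phi_t\mid X_u,\ h\le u\le h']$. Thus $E\Phi'_t=E\Phi_t$ and $E[\Phi'_{h'}\mid X_{h'}]=Y_{h'}$. Jensen's inequality, followed by (2.3), gives
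$$
Jv(h',\phi)\ge\mathcal C(h)+E\Big[\int_h^{h'}e^{-\lambda t}\Big(\Phi_t'-\frac\lambda c\Big)dt+e^{-\lambda h'}v(\Phi'_{h'})\Big]\ge Jv(h,\phi).
$$

It therefore suffices to consider small $h$. Since $v$ is concave and $v''\le-k(b)$ on $[0,b)$,
$$
E^\phi[v(Y_h)-v(\Phi_h)]\ge\tfrac12k(b)\,E^\phi[D_h^2;\ Y_h<b,\ \Phi_h<b].
$$
The right side can only decrease if $\phi$ is replaced by $b$. For that starting point, (5.2) shows that
$$
\Big(\frac{D_h}{h^{3/2}},\frac{Y_h-b}{\sqrt h},\frac{\Phi_h-b}{\sqrt h}\Big)\Rightarrow\Big(\frac{\lambda\alpha\zeta_1}{\sqrt{12}},\ \alpha b\zeta_2,\ \alpha b\zeta_2\Big)\quad\text{as }h\to0,
$$
where $\zeta_1,\zeta_2$ are independent standard normal variables. Fatou's lemma proves (a).

**(b)** Since $\ell\le(1+b)h+\|v\|_\infty$, we may again take $h$ small. The first term of (2.4) is $O(h^3)$ by (5.4). The function $f(y)=((y-b)^+)^2$ satisfies $\mathcal Af\ge\alpha^2b\,q$. By Dynkin's formula and (5.4), the second term of (2.4) is at most $C(E^\phi f(Y_h)+h^3)$.

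Now $0<\partial_z\log j\le\alpha\sqrt h$, and $j(h,\phi,-1)\le j(h,b,-1)<b$ for small $h$. So the root $z_0$ of $j(h,\phi,z_0)=b$ exceeds $-1$. With $\zeta=X_h/\sqrt h$,
$$
E^\phi f(Y_h)\le b^2E\big[(e^{\alpha\sqrt h(\zeta-z_0)}-1)^2;\ \zeta\ge z_0\big]\le Ch\,P(\zeta\ge z_0).
$$
The last step holds because the law of $\zeta-z_0$ given $\zeta\ge z_0$ has density proportional to $e^{-z_0u-u^2/2}$, and so decreases stochastically in $z_0$. Since $\{\zeta\ge z_0\}=\{Y_h\ge b\}$, (b) follows.

**(c)** By (5.3) and the Cauchy–Schwarz inequality, we make an error $O((h/\delta^2)^r)$ in (2.4) if we drop the second term and replace $v$ by its smooth extension $-\int_\phi^b(y-\phi)k(y)dy$. Taylor's formula and (5.2) then give
$$
\ell=\tfrac12e^{-\lambda h}E[k(Y_h)D_h^2]+O\big(h^{9/2}+(h/\delta^2)^r\big).
$$
For $x,y\in[0,1]$, let $\Gamma=x\wedge y-xy$ and $\mathcal M=\exp\{\alpha(x+y)X_h-\alpha^2(x+y)^2h/2\}$. The covariance of $\beta_{hx}$ and $\beta_{hy}$ is $h\Gamma$. The covariance formula for lognormal variables gives
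$$
E[D_h^2\mid X_h]=\lambda^2h^2\iint_{[0,1]^2}\big(e^{\alpha^2h\Gamma}-1\big)e^{\lambda h(x+y)+\alpha^2hxy}\,\mathcal M\,dx\,dy .
$$
We have $E\mathcal M=1$. In $L^2$,
$$
\mathcal M-1=\alpha(x+y)X_h+O(h),\qquad k(Y_h)-k(\phi)=\alpha\phi k'(\phi)X_h+O(h).
$$
Using (5.4) and Dynkin's formula to expand $Ek(Y_h)$, we obtain
$$
E[k(Y_h)\mathcal M]=k+h\big(\mathcal Ak+\lambda k+\alpha^2(x+y)\phi k'\big)+O(h^{3/2}).
$$
The integrals of $\Gamma$, $(x+y)\Gamma$, $xy\Gamma$ and $\Gamma^2$ over the square are $\frac1{12},\frac1{12},\frac1{45}$ and $\frac1{90}$. Hence
$$
\tfrac12e^{-\lambda h}E[k(Y_h)D_h^2]=gh^3+\Big(\mathcal Ag+\alpha^2\phi g'+\big(\lambda+\tfrac13\alpha^2\big)g\Big)h^4+O(h^{9/2}).
$$
By (5.1), the coefficient of $h^4$ is $g_1$. ∎

## 6. PROOFS FROM SECTION 3

### 6.1. An Approximate Solution and a Barrier

The higher derivatives of $U$ blow up at $b$, so we keep track of powers of $\delta$. Let $\mathcal S^a$ be the class of $f\in C^\infty[0,b)$ such that $|f^{(i)}|\le C_i\delta^{a-i}$ for all $i\ge0$. Then $\mathcal S^a\mathcal S^{a'}\subset\mathcal S^{a+a'}$ and $\mathcal A\mathcal S^a\subset\mathcal S^{a-2}$. By Lemma 3.1,
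$$
U\asymp\delta,\qquad s\asymp\delta^{1/3},\qquad U=gs^3,\qquad\mathcal AU=-3gs^2=-3U/s. \tag{6.1}
$$

**Lemma 6.1.** *We have $U\in\mathcal S^1$ and $\mathcal AU\in\mathcal S^{2/3}$. There is a function $W\in\mathcal S^{3/4}$ with $\mathcal AW\in\mathcal S^{-1}$ and*
$$
s\mathcal AW+3W=\kappa U-\Sigma,\qquad\text{where }\ \Sigma\triangleq g_1s^4+\tfrac12s^2\mathcal A^2U-3U. \tag{6.2}
$$

*Proof.* See Section 8. ∎

The operator $s\mathcal A+3$ annihilates $U$, so (6.2) has a solvability condition. This condition determines $\kappa$ and is the source of the logarithm.

**Lemma 6.2.** *Fix a bounded Borel function $f$ on $[0,\infty)$ such that, on $[0,b)$, $f\in\mathcal S^0$ and $\mathcal Af\in\mathcal S^a$ with $a\le2$. Fix $L\in\{1,2,3\}$ and $r\ge1$. Then, for $\phi<b$ and $h\le\delta^2\wedge1$,*
$$
Q_hf(\phi)=\sum_{i<L}\frac{h^i}{i!}\mathcal A^if(\phi)+O\big(h^L\delta^{a+2-2L}+(h/\delta^2)^r\big).
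$$

*Proof.* Multiply $f$ by a smooth cutoff which equals one within distance $\delta/4$ of $\phi$ and vanishes beyond distance $\delta/2$. We can choose it so that the product $\tilde f$ satisfies $\|\tilde f^{(i)}\|_\infty\le C_i\delta^{-i}$. By (5.3) and (5.4),
$$
Q_hf(\phi)=e^{-\lambda h}E^\phi\tilde f(\Phi_h)+O\big(h^3\delta^{-2}+(h/\delta^2)^r\big).
$$
Here $h^3\delta^{-2}\le h^L\delta^{4-2L}\le Ch^L\delta^{a+2-2L}$.

Apply Dynkin's formula $L$ times. This gives the stated sum, with a remainder at most $h^L\sup_{t\le h}E^\phi|\mathcal A^L\tilde f(\Phi_t)|$. The function $\mathcal A^L\tilde f$ is $O(\delta^{a+2-2L})$ within distance $\delta/4$ of $\phi$, and $O(\delta^{-2L})$ everywhere. Another use of (5.3) finishes the proof. ∎

Extend $W$ by zero to $[b,\infty)$, and let $Z\triangleq1+\sqrt\delta$. Lemma 6.2 applies to $U$, $W$ and $Z$ with $a=2/3$, $-1$ and $-3/2$. On $[0,b)$,
$$
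\mathcal AZ=-\tfrac18\alpha^2\phi^2\delta^{-3/2}-\tfrac12\lambda(1+\phi)\delta^{-1/2}-\lambda Z\le-\omega\delta^{-3/2} \tag{6.3}
$$
for some $\omega>0$. Since $s\delta^{-3/2}\to\infty$ at $b$ and $U>0$ on $[0,b)$, we can fix $M>0$ with $3.02Z\le0.02MU+\frac\omega6s\delta^{-3/2}$ on $[0,b)$. Then $\Xi(t)\triangleq t\mathcal AZ+3.02Z-0.02MU$ satisfies
$$
\Xi(t)\le C\ \text{ for }t>0,\qquad\Xi(t)\le-\tfrac\omega6(t+s)\delta^{-3/2}\ \text{ for }t\ge s/2. \tag{6.4}
$$

Our approximate solution and barrier are
$$
F_m\triangleq\frac U{m^2}+\frac{\kappa U\log m+W}{m^3},\qquad B_m\triangleq\frac U{m^3}+\frac{Z-MU}{m^{3.02}} .
$$
For large $m$ we have $B_m\ge m^{-3.02}$ on $[0,\infty)$. We estimate one step of the recursion, first away from $b$ and then close to it.

**Lemma 6.3.** *Fix $K\ge\|s\|_\infty$. Let $m$ be large, $\delta\ge m^{-0.48}$, and $h=t/m$ with $0<t\le K$. Put*
$$
\Pi\triangleq m^{-3}g\,(t-s)^2(t+2s),\qquad\mathcal E\triangleq m^{-4.06}(t+s)\delta^{-3/2}.
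$$
*Then*
$$
|\ell+Q_hF_{m-1}-F_m-\Pi|\le\tfrac14\Pi+C\mathcal E, \tag{6.5}
$$
$$
|Q_hB_{m-1}-B_m-m^{-4.02}\,\Xi(t)|\le\tfrac14\Pi+C\mathcal E. \tag{6.6}
$$

*Proof.* Since $h/\delta^2\le Km^{-0.04}$, the terms $(h/\delta^2)^r$ are $O(m^{-10})$ for $r=250$. Write $a_m=m^{-2}+\kappa m^{-3}\log m$. Then
$$
a_{m-1}-a_m=2m^{-3}+(3-\kappa+3\kappa\log m)m^{-4}+O(m^{-5}\log m).
$$
Use Proposition 2.1(c), and Lemma 6.2 with $L=3$ for $U$ and $L=2$ for $W$. We get
$$
\ell+Q_hF_{m-1}-F_m=\frac{gt^3+t\mathcal AU+2U}{m^3}+\frac{H(t)}{m^4}+O\Big(\frac t{m^{4.5}}+\frac{(t+s)\log m}{m^5\delta^{10/3}}\Big),
$$
where
$$
H(t)=g_1t^4+\tfrac12t^2\mathcal A^2U+2t\mathcal AU+(3-\kappa)U+t\mathcal AW+3W+\kappa(t\mathcal AU+3U)\log m .
$$
By (6.1), the first term equals $\Pi$. The remainder is $O(\mathcal E)$, since $\delta^{-11/6}\le m^{0.88}$.

By (6.1) and (6.2), $H(s)=0$. Also $|\mathcal A^2U|\le C\delta^{-4/3}$ and $|\mathcal AW|\le Cs\delta^{-4/3}$. Hence
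$$
|H(t)|\le C|t-s|(t+s)\delta^{-4/3}\log m .
$$
Young's inequality gives
$$
m^{-4}|H(t)|\le\tfrac14\Pi+Cm^{-5}(t+s)\delta^{-8/3}\log^2m\le\tfrac14\Pi+C\mathcal E .
$$
This proves (6.5).

For (6.6), Lemma 6.2 with $L=2$ gives
$$
Q_hB_{m-1}-B_m=m^{-4.02}\,\Xi(t)+\frac{1-Mm^{-0.02}}{m^4}(t\mathcal AU+3U)+O\Big(\frac{t+s}{m^5\delta^{4/3}}+\frac{t+s}{m^{5.02}\delta^{7/2}}\Big).
$$
The remainder is $O(\mathcal E)$, since $\delta^{-2}\le m^{0.96}$. Finally $|t\mathcal AU+3U|=3gs^2|t-s|$, so Young's inequality handles the middle term as before. ∎

**Lemma 6.4.** *Let $m^{-1.55}<\delta<m^{-0.48}$, $h=\delta^2m^{-0.2}$, and $\gamma\triangleq m^{-3.22}\delta^{1/2}$. As $m\to\infty$, uniformly over this range,*
$$
\ell+Q_hF_{m-1}-F_m=o(\gamma),\qquad Q_hB_{m-1}-B_m\le-(\omega+o(1))\gamma .
$$

*Proof.* Here $h/\delta^2=m^{-0.2}$. Proposition 2.1(c) and Lemma 6.2, with $L=1$ and $r=50$, bound the first expression by
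$$
O\big(h^3+m^{-2}h\delta^{2/3}+m^{-3}\delta+m^{-3}h\delta^{-1}+m^{-4}\big).
$$
Divided by $\gamma$, these five terms are
$$
m^{2.62}\delta^{11/2},\quad m^{1.02}\delta^{13/6},\quad m^{0.22}\delta^{1/2},\quad m^{0.02}\delta^{1/2},\quad m^{-0.78}\delta^{-1/2}.
$$
Each is at most $m^{-0.005}$.

The same bound covers every part of $Q_hB_{m-1}-B_m$ except $(m-1)^{-3.02}(Q_hZ-Z)$. By Lemma 6.2 with $L=2$ and by (6.3), that part is at most $-(\omega+o(1))m^{-3.02}h\delta^{-3/2}=-(\omega+o(1))\gamma$. ∎

### 6.2. Proving Theorem 3.1

**Step 1. The upper bound.** Let $\widehat\Delta_m=\widehat v_m-v$. It equals $|v|$ where the explicit rule stops. Elsewhere it equals $\ell+Q_h\widehat\Delta_{m-1}$, with $h$ as in Definition 3.1. In particular, each $\widehat\Delta_m$ is bounded.

We claim that there is an $m_0$ such that, for all $m\ge m_0$ and all $\theta\ge1$,
$$
\begin{aligned}
|v|&\le F_m+\theta B_m&&\text{where the rule stops},\\
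\ell+Q_h(F_{m-1}+\theta B_{m-1})&\le F_m+\theta B_m&&\text{elsewhere}.
\end{aligned}\tag{6.7}
$$
We check the three cases of Definition 3.1.

- In case 1, $|v|+|F_m|=O(m^{-3.1})$, while $B_m\ge m^{-3.02}$.
- Case 2 follows from Lemma 6.4.
- In case 3, use Lemma 6.3 with $t=s$, so that $\Pi=0$. By (6.4), $m^{-4.02}\Xi(s)\le-\frac\omega6m^{0.02}\mathcal E$, which outweighs the errors $C\mathcal E$.

Take $m_0$ large enough that also $B_{m_0}\ge m_0^{-3.02}$. We can then fix $\theta\ge1$ with $\widehat\Delta_{m_0}\le F_{m_0}+\theta B_{m_0}$. By (6.7) and induction,
$$
\Delta_n\le\widehat\Delta_n\le F_n+\theta B_n\qquad(n\ge m_0). \tag{6.8}
$$

**Step 2. A subsolution and its extension past $b$.** The lower bound must cover every gap $h$, including those for which Taylor expansion fails. Let $G_m\triangleq F_m-B_m$ and $\phi_m\triangleq b-m^{-3/2}$, with $m$ large. We have
$$
G_m\le Cm^{-2}\delta+Cm^{-3}\delta^{3/4}-m^{-3.02}.
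$$
The right side is negative for $\delta\le m^{-3/2}$, and is at most $Cm^{-1/2}\delta^2$ otherwise. Hence
$$
G_m<0\ \text{ on }[\phi_m,\infty),\qquad G_m\le|v|\ \text{ on }[0,\infty). \tag{6.9}
$$
The derivative bounds on $U$, $W$ and $Z$ also give
$$
G_m(\phi_m)=O(m^{-3}),\qquad G_m'(\phi_m)=m^{-2}\big(U'(b)+o(1)\big),\qquad\sup_{[0,\phi_m]}|G_m''|=O(m^{-1/2}).
$$

Let $\widetilde G_m$ be the $C^1$ function which equals $G_m$ on $[0,\phi_m]$, has second derivative $1/m$ on $(\phi_m,b)$, and is affine on $[b,\infty)$. Its slope changes by only $m^{-5/2}$ beyond $\phi_m$, so it stays negative there. Thus
$$
\widetilde G_m\le\max\{G_m,0\},\qquad\tfrac12v+\widetilde G_m\ \text{ is concave}. \tag{6.10}
$$

We claim that, away from the two joining points,
$$
\tfrac12q+\mathcal A\widetilde G_m\ge-Cm^{-2}1_{\{\delta>2m^{-0.48}\}}. \tag{6.11}
$$
On $(b,\infty)$, $\mathcal A\widetilde G_m$ is a constant of size $O(m^{-2})$, and $q\ge b-\lambda/c>0$. On $(\phi_m,b)$, we have $\mathcal A\widetilde G_m=\alpha^2\phi^2/(2m)+O(m^{-2})>0$. On $[0,\phi_m)$, (6.3) gives
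$$
\mathcal AG_m\ge\omega m^{-3.02}\delta^{-3/2}-Cm^{-2}\delta^{2/3}-Cm^{-3}\delta^{-1}.
$$
If $\delta\le2m^{-0.48}$, the first term dominates, because $m^{1.02}\delta^{13/6}$ and $m^{0.02}\delta^{1/2}$ tend to zero. Otherwise the right side is at least $-Cm^{-2}$. This proves (6.11).

**Step 3. Long gaps, and starting points near $b$.** Let $\phi<\phi_m$ and $f=\frac12v+\widetilde G_m$. By (2.4) and Dynkin's formula,
$$
\tfrac12\ell+Q_h\widetilde G_m-G_m=e^{-\lambda h}E^\phi[f(Y_h)-f(\Phi_h)]+E^\phi\int_0^he^{-\lambda t}\big(\tfrac12q+\mathcal A\widetilde G_m\big)(\Phi_t)dt .
$$
The first term on the right is nonnegative by (6.10) and Jensen's inequality. Add the other half of $\ell$, and use Proposition 2.1(a) and (6.11):
$$
\ell+Q_h\widetilde G_m-G_m\ge C^{-1}(h\wedge1)^3-Cm^{-2}\int_0^he^{-\lambda t}P^\phi\big(\delta(\Phi_t)>2m^{-0.48}\big)dt .
$$
The integral is $O(h\wedge1)$. So we can fix $K\ge\|s\|_\infty$ such that the right side is nonnegative whenever $h\ge K/m$ and $m$ is large.

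If instead $h<K/m$ and $\delta<m^{-0.48}$, then (5.3) bounds the probability by $C(hm^{0.96})^{50}\le CK^{48}h^2$. The right side is again nonnegative for large $m$. Therefore
$$
\ell+Q_h\widetilde G_m\ge G_m\qquad\text{if }h\ge K/m\ \text{ or }\ \delta<m^{-0.48}. \tag{6.12}
$$

**Step 4. The remaining gaps.** Let $h=t/m$ with $t<K$, and let $\delta\ge m^{-0.48}$. Lemma 6.3 gives
$$
\ell+Q_hG_{m-1}-G_m\ge\tfrac12\Pi-m^{-4.02}\,\Xi(t)-C\mathcal E .
$$
If $t\ge s/2$, the right side is nonnegative for large $m$, by (6.4). If $t<s/2$, it is at least
$$
C^{-1}m^{-3}\delta-Cm^{-4.02}-Cm^{-4.06}\delta^{-7/6}.
$$
This too is nonnegative for large $m$, since $\delta\ge m^{-0.48}$ and $\delta^{-13/6}\le m^{1.04}$. Thus
$$
\ell+Q_hG_{m-1}\ge G_m\qquad\text{if }h<K/m\ \text{ and }\ \delta\ge m^{-0.48}. \tag{6.13}
$$

**Step 5. Conclusion.** Choose $m_1$ so that Steps 2–4 apply for all $m\ge m_1$. We show by induction on $n\ge-1$ that
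$$
\Delta_n\ge G_m\qquad\text{for every }m\ge n+m_1+1. \tag{6.14}
$$
For $n=-1$ this is (6.9).

Assume it for $n-1$, and let $m\ge n+m_1+1$. Then $\Delta_{n-1}$ dominates $G_{m-1}$, $G_m$ and $0$. By (6.10) it also dominates $\widetilde G_m$. For $\phi<\phi_m$, (6.12) and (6.13) give $\ell+Q_h\Delta_{n-1}\ge G_m$ for every $h>0$. Since also $|v|\ge G_m$, (2.5) gives $\Delta_n(\phi)\ge G_m(\phi)$. For $\phi\ge\phi_m$ we have $\Delta_n\ge0>G_m$. This proves (6.14).

By (6.8) and (6.14), for $n\ge m_0$,
$$
G_{n+m_1+1}\le\Delta_n\le\widehat\Delta_n\le F_n+\theta B_n .
$$
Both outer terms equal $Un^{-2}+\kappa Un^{-3}\log n+O(n^{-3})$, uniformly in $\phi$. Enlarging $C$ covers $n<m_0$. ∎

### 6.3. Proving Proposition 3.1

**Step 1. The upper bound.** Let $t_i=-\frac3\lambda\log(1-\frac i{n+1})$ for $0\le i\le n$, and observe at $t_1,\dots,t_n$. The gaps $h_i=t_{i+1}-t_i$ satisfy $h_i\le3/(\lambda(n-i))$. Hence
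$$
e^{-\lambda t_i}h_i\le Cn^{-1},\qquad e^{-\lambda t_i}h_i^3\le Cn^{-3},\qquad e^{-\lambda t_n}\le n^{-3}.
$$
Let $\tau$ be the first $t_i$ with $\Phi^\Psi_{t_i}\ge b$, or $t_n$ if there is none. Telescoping the definition of $\ell$ gives
$$
\mathcal C(\tau)-v(\phi)=E\Big[\sum_{t_i<\tau}e^{-\lambda t_i}\ell(h_i,\Phi_{t_i}^\Psi)+e^{-\lambda\tau}|v(\Phi^\Psi_\tau)|\Big].
$$
By Proposition 2.1(b), this is at most
$$
Cn^{-2}+Cn^{-1}\sum_{i<n}P\big(\tau>t_i,\ \Phi^\Psi_{t_{i+1}}\ge b\big).
$$
The events in the sum are disjoint, which proves the upper bound.

**Step 2. The lower bound.** Start $\Phi$ from $b-\epsilon$. By (5.2), the process $(\Phi_{\epsilon^2u}-b)/\epsilon$, $0\le u\le1$, converges in law to $-1+\alpha bX_u$ as $\epsilon\to0$. So there is a $p_0>0$ such that, for small $\epsilon$, each of the events
$$
A_-=\{\Phi\le b-\epsilon/2\text{ on }[0,\epsilon^2]\},\qquad A_+=\{\Phi>b\text{ on }[\epsilon^2/2,\epsilon^2]\}
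$$
has probability at least $p_0$.

Now start from $\phi$. The passage time of a regular one-dimensional diffusion between two distinct interior points has a density on $(0,\infty)$ (Itô and McKean, 1965, Section 4.11). Thus $\tau_b$ has a density; for $\phi=0$, first apply the strong Markov property at the level $b/2$. Choose $\vartheta>0$ so that $P^\phi(\tau_b\in B)\le p_0/4$ for every Borel set $B$ of measure at most $2\vartheta$. Choose $T$ with $P^\phi(\tau_b\le T)\ge1/2$.

Take any schedule $t_1,\dots,t_n$ and any alarm time $\tau$ based on it. Put $\epsilon^2=\vartheta/n$, with $n$ large. Let $\sigma$ be the hitting time of $b-\epsilon$ by $\Phi$, and let $A_\pm$ now refer to the path after $\sigma$. Let $\Omega_0$ be the event that $(\sigma,\sigma+\epsilon^2]$ contains some $t_i$.

On $\Omega_0\cap A_+$, the time $\tau_b$ is within $\epsilon^2$ of some $t_i$. Hence $p_0P(\Omega_0)\le p_0/4$. It follows that $\Omega_1=\{\sigma\le T\}\setminus\Omega_0$ has probability at least $1/4$.

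On $\Omega_1$ no observation is made in $(\sigma,\sigma+\epsilon^2]$. So $\Omega_1\cap\{\tau\le\sigma+\epsilon^2\}$ and $\Omega_1\cap\{\tau>\sigma+\epsilon^2\}$ are determined by the path up to $\sigma$, and are independent of $A_\pm$.

- On the first of these events, $A_-$ implies $|v(\Phi_\tau)|\ge k(b)\epsilon^2/8$.
- On the second, $A_+$ implies $\int_\sigma^{\sigma+\epsilon^2}q(\Phi_t)dt\ge(b-\lambda/c)\epsilon^2/2$.

By (2.3), $\mathcal C(\tau)-v(\phi)\ge C^{-1}e^{-\lambda(T+1)}p_0\vartheta/n$. ∎

## 7. PROOFS FROM SECTION 4

*Proof of Proposition 4.1.* By Theorem 3.1 and the monotonicity of $v_n$ in $n$, there is a constant $A$ such that
$$
\Delta_n(\phi)\ge A^{-1}n^{-2},\qquad\|\widehat\Delta_n\|_\infty\le An^{-2}\qquad(n\ge1). \tag{7.1}
$$

**Step 1. The lower bound.** Choose $T$ with $e^{-\lambda T}\le1/(8A^2)$. Take any strategy, condition on the whole path of $N$, and put $n=N_T+1$. Let $\Phi'$ be the odds at time $T$, given the observations made by then together with $X_T$.

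On $\{\tau>T\}$, the strategy can do no better than an agent who also sees $X$ continuously from time $T$ on. The odds of that agent solve the equation of $\Phi$, starting from $\Phi'$. So the conditional cost is at least
$$
\mathcal C(\tau\wedge T)+e^{-\lambda T}E[v(\Phi');\ \tau>T].
$$
Now follow the given strategy until $T$, observe at $T$, and then use the explicit rule with $n$ rights. This takes at most $2n$ observations, and its cost exceeds the displayed quantity by at most $e^{-\lambda T}\|\widehat\Delta_n\|_\infty$. Hence the conditional excess of the given strategy is at least
$$
\Delta_{2n}(\phi)-e^{-\lambda T}\|\widehat\Delta_n\|_\infty\ge\frac1{8A(N_T+1)^2}.
$$
By Jensen's inequality, the expected excess is at least $(8A)^{-1}(\mu T+1)^{-2}$.

**Step 2. The upper bound.** We first build up a stock of rights and then spend it by the explicit rule. Let $b'=(\phi+b)/2$. Observe at $\psi_i=\eta_i+2i/\mu$ until the index
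$$
I\triangleq\lceil\mu\rceil\wedge\min\{i\ge1:\Phi^\Psi_{\psi_i}\ge b'\}.
$$
If $\eta_{2I}\le\psi_I$, at least $I$ rights are in stock, and we continue by the explicit rule with $I$ rights. Otherwise we stop at $\psi_I$.

To fit the definition of admissibility, take each later $\psi_i$ to be the maximum of $\psi_{i-1}$, $\eta_i$ and the time proposed by the rule, if any. This changes nothing before the alarm.

By Proposition 2.1(b) and (5.3), $\ell(h,y)\le Ch^3$ for all $y\le b'$ and $h>0$. The first phase has at most $\lceil\mu\rceil$ gaps, each with third moment $O(\mu^{-3})$. Its total loss is therefore $O(\mu^{-2})$.

The event $\{I=i\}$ is independent of $\eta_{2i}-\eta_i$. Chernoff's bound gives $P(\eta_{2I}>\psi_I\mid I)\le(2/e)^I\le CI^{-2}$. With (7.1), the total excess is at most $C\mu^{-2}+CE[I^{-2}]$.

To bound $E[I^{-2}]$, continue the first-phase schedule for all $i$. Given $N$, the sequence $\mathcal M_i=e^{-\lambda\psi_i}(1+\Phi_{\psi_i}^\Psi)$ is a martingale. Fix $t_0\in(0,1]$ with $e^{-\lambda t_0}(1+b')>1+\phi$. For $i<\lceil\mu\rceil$ and on $\{\psi_i\le t_0\}$, Doob's inequality, conditional Jensen and (5.2) give
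$$
P(I\le i\mid N)\le CE[(\mathcal M_i-\mathcal M_0)^6\mid N]\le C\psi_i^3 .
$$
The bound $C\psi_i^3$ is trivial on $\{\psi_i>t_0\}$. So $P(I\le i)\le C(i/\mu)^3$. Summing by parts,
$$
E[I^{-2}]\le\mu^{-2}+2\sum_{i<\lceil\mu\rceil}i^{-3}P(I\le i)\le C\mu^{-2}.\qquad∎
$$

## 8. APPENDIX A: THE FUNCTIONS $U$ AND $W$

Write $\nu'$ for the density of $\nu$. Then $\mathcal Af=(\rho f')'/\nu'-\lambda f$, and therefore
$$
u\,\mathcal A(uw)=uw\,\mathcal Au+(\rho u^2w')'/\nu'. \tag{8.1}
$$
To handle the degenerate endpoint $0$, we use the operator
$$
\mathcal If(\phi)\triangleq\frac1{\rho(\phi)}\int_0^\phi f\,d\nu=\frac2{\alpha^2}\int_0^\infty f\Big(\frac\phi{1+u\phi}\Big)(1+u\phi)^{-\Lambda}e^{-\Lambda u}du .
$$
The second form shows that $\mathcal I$ preserves $C[0,b]$ and each $C^i[0,b)$.

*Proof of Lemma 3.1.* For $f\in C[0,b]$, let
$$
\mathcal Gf(\phi)\triangleq(1+\phi)\int_\phi^b\frac{\mathcal I[(1+\cdot)f](y)}{(1+y)^2}\,dy. \tag{8.2}
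$$
Since $\mathcal A(1+\phi)=0$, (8.1) shows that $u=\mathcal Gf$ solves $\mathcal Au=-f$ with $u(b)=0$. It is the only bounded solution, because $1/\rho$ is not integrable at $0$.

The operator $\mathcal G$ is monotone and bounded from $C[0,b]$ to $C^1[0,b]$, and it gains one derivative on $[0,b)$. If $f>0$ on $[0,b)$, then $(\mathcal Gf)'(b)<0$ and $\mathcal Gf\asymp\delta$.

So (3.1) says that $U$ is a fixed point of $\mathcal Tu\triangleq\mathcal G(3g^{1/3}u^{2/3})$. This map is monotone, and $\mathcal T(\theta u)=\theta^{2/3}\mathcal Tu$. We use the standard argument for sublinear equations; compare Brezis and Oswald (1986).

We have $\mathcal T(\theta\delta)\ge\theta\delta$ for small $\theta$, and $\mathcal T(\theta\delta)\le\theta\delta$ for large $\theta$. The iterates of a small multiple of $\delta$ are therefore increasing, bounded and uniformly Lipschitz. They converge uniformly to a positive fixed point. Its stated regularity follows from the properties of $\mathcal G$.

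If $U_1$ and $U_2$ are positive fixed points, then $\theta=\sup U_1/U_2$ is finite. Applying $\mathcal T$ to $U_1\le\theta U_2$ gives $\theta\le\theta^{2/3}$. Hence $U_1\le U_2$, and by symmetry $U_1=U_2$. ∎

Since $\mathcal A\delta=-\lambda(1+b)$ on $[0,b)$, we have $\mathcal G1\le b/\lambda$. Together with $U=\mathcal TU$, this gives the bound used in Remark 3.1:
$$
\|U\|_\infty^{1/3}\le3g(0)^{1/3}b/\lambda. \tag{8.3}
$$

*Proof of Lemma 6.1.* **Step 1. Derivatives of $U$.** The bound $|U^{(l)}|\le C\delta^{1-l}$ holds for $l=0,1$. Suppose that it holds for $l\le i+1$. Since $U\asymp\delta$, the chain rule gives $|(U^{2/3})^{(l)}|\le C\delta^{2/3-l}$ for $l\le i$. Solve (3.1) for $U''$ near $b$ and differentiate $i$ times. This gives $|U^{(i+2)}|\le C\delta^{-i}\le C\delta^{-1-i}$.

Thus $U\in\mathcal S^1$, and $U^a\in\mathcal S^a$ for every real $a$. It follows that
$$
s^{\pm1}\in\mathcal S^{\pm1/3},\qquad\mathcal AU\in\mathcal S^{2/3},\qquad\Sigma\in\mathcal S^{-2/3}.
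$$

**Step 2. The solvability condition.** Let $f\triangleq(\kappa U-\Sigma)U/s$, which lies in $\mathcal S^0$. We show that $\int_0^bf\,d\nu=0$. In the integrations by parts below, the boundary terms vanish at $0$ because $\rho(0)=0$, and they are $O(\delta)$ near $b$.

Put $\mathcal N=\int(U^2/s)\,d\nu$. Multiplying $\mathcal AU=-3U/s$ by $U$ and integrating gives
$$
\int\rho\,U'^2d\phi+\lambda\int U^2d\nu=3\mathcal N .
$$
Next, $\mathcal A^2U=-3\mathcal A(U/s)$. By (8.1) with $u=U$ and $w=1/s$,
$$
\int sU\mathcal A^2U\,d\nu=9\mathcal N-3\int\rho\,U^2(s'/s)^2d\phi .
$$
Since $3s'/s=U'/U-g'/g$,
$$
9\int\rho\,U^2\Big(\frac{s'}s\Big)^2d\phi=\int\rho\,U'^2d\phi+\int U^2\frac{(\rho g')'}g\,d\phi=3\mathcal N+\int U^2\frac{\mathcal Ag}g\,d\nu .
$$
Combining these identities and using $s^3=U/g$, we find
$$
\int\frac{\Sigma U}s\,d\nu=\mathcal N+\int\frac{g_1-\mathcal Ag/6}g\,U^2d\nu .
$$
By (5.1), $g_1-\mathcal Ag/6=-\frac16\big[(3\alpha^2+4\lambda)g+4\alpha^2\phi g'\big]$. So the right side equals $\kappa\mathcal N$ by (3.2), as required.

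**Step 3. Construction of $W$.** The function $\mathcal If$ is smooth on $[0,b)$. By Step 2 it equals $-\rho^{-1}\int_\phi^bf\,d\nu$, so it lies in $\mathcal S^1$. Set
$$
W(\phi)\triangleq U(\phi)\int_0^\phi\frac{\mathcal If(y)}{U(y)^2}\,dy .
$$
The integrand lies in $\mathcal S^{-1}$. The integral thus grows at most logarithmically and lies in $\mathcal S^{-1/4}$. Hence $W\in\mathcal S^{3/4}$.

By (8.1), $U\mathcal AW=W\mathcal AU+f$, which is (6.2). Finally, $\mathcal AW=(\kappa U-\Sigma-3W)/s\in\mathcal S^{-1}$. ∎
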